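\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\Stab}{\operatorname{\mathbf{Stab}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}

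\title{Tight Lower Bounds for Sparsifying Local Suprema\\ and Maximizers of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{\bX_t=t\cdot\bg\}_{t\in T}$ be the canonical Gaussian process on a compact set $T\subset\R^n$, and let $w(T)$ be its expected supremum. De, Nadimpalli, O'Donnell, and Servedio showed that the supremum is approximated to within $\eps\,w(T)$ by the maximum of $2^{2^{O(1/\eps)}}$ shifted variables of the process. Nadimpalli reduced this number to the optimal $2^{\Theta(1/\eps^2)}$. We determine the cost of two guarantees that also concern \emph{where} the process is large:
\begin{itemize}
\item \textbf{Local Suprema:} The original construction partitions $T$ so that the suprema over all parts are simultaneously close to affine functions of $\bg$. We show that for this guarantee the doubly exponential bound is optimal. There is a process on $2^{2^{\Theta(1/\eps)}}$ points for which every such partition leaves half of the points as singletons. This also gives the sharp rate in a finitary form of the It\^o--Nisio oscillation theorem.
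\item \textbf{Maximizers:} We show that $2^{\Theta(1/\eps^4)}$ shifted variables are necessary and sufficient for the maximizer of the sparse process to be within expected distance $\eps\,w(T)$ of the true maximizer. The lower bound holds even if the sparse process may use arbitrary vectors outside $T$.
\end{itemize}
\end{abstract}

\section{Introduction}

How far an object can be compressed often depends on whether the compressed version must be accurate in aggregate or piece by piece. For graphs, the weak regularity lemma of Frieze and Kannan~\cite{FK99} uses exponentially many parts, while Gowers~\cite{Gow97} showed that Szemer\'edi's lemma needs a tower. This paper establishes gaps of a similar kind for Gaussian processes.

\paragraph{Background: Sparsifying the Supremum.}
For a compact set $T\subset\R^n$, let $\bX_t:=t\cdot\bg$ where $\bg\sim N(0,I_n)$, and let $w(T):=\E[\sup_{t\in T}\bX_t]$. De, Nadimpalli, O'Donnell, and Servedio~\cite{DNOS24} proved that there are a set $S\subseteq T$ of size $2^{2^{O(1/\eps)}}$ and shifts $c_s\in\R$ with
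\begin{equation}\label{eq:value}
\E\Big[\Big|\sup_{t\in T}\bX_t-\max_{s\in S}\{\bX_s+c_s\}\Big|\Big]\le\eps\,w(T).
\end{equation}
Nadimpalli~\cite{Nad26} later showed by a different method that the optimal size of such a subset is $2^{\Theta(1/\eps^2)}$. This settles the cost of approximating the height of the process. We ask what it costs to retain information about location as well.

\paragraph{This Work: Local Suprema.}
The argument of~\cite{DNOS24} proves more than~\eqref{eq:value}. Call a finite partition $\mathcal P$ of $T$ \emph{$\eps$-regular} if there are affine functions $\ell_P:\R^n\to\R$ such that
\begin{equation}\label{eq:regular}
\E\Big[\max_{P\in\mathcal P}\Big|\sup_{t\in P}\bX_t-\ell_P(\bg)\Big|\Big]\le\eps\,w(T).
\end{equation}
Equivalently, $\max_P\ell_P(\bg)$ still approximates the supremum after an adversary who sees $\bg$ restricts both to any nonempty collection of parts. The proof in~\cite{DNOS24} is a regularity lemma: every $T$ has an $\eps$-regular partition with $2^{2^{O(1/\eps)}}$ parts (see Theorem~\ref{thm:dnos}). The method of~\cite{Nad26} controls only the overall maximum. Our first result shows that for regular partitions the original bound is optimal, up to the constant in the top exponent.

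\begin{theorem}\label{thm:regular}
For every sufficiently small $\eps>0$ there is a finite set $T$ with
\[
|T|=2^{2^{\Theta(1/\eps)}}
\]
such that in every $\eps$-regular partition of $T$, at least half of the points form singleton parts.
\end{theorem}

Nothing is assumed about the shapes or diameters of the parts, or about the functions $\ell_P$.

\paragraph{This Work: Maximizers.}
For a finite nonempty set $S\subset\R^n$ with shifts $\{c_s\}_{s\in S}$, let
\[
\bt^*:=\operatorname*{arg\,max}_{t\in T}\,t\cdot\bg
\qquad\text{and}\qquad
\bs^*:=\operatorname*{arg\,max}_{s\in S}\,\{s\cdot\bg+c_s\}.
\]
Both are almost surely unique. How large must $S$ be for $\bs^*$ to be close to $\bt^*$? By Sudakov's minoration, $T$ has an $\eps\,w(T)$-net of size $2^{O(1/\eps^2)}$. So this many points suffice to \emph{contain} a point near $\bt^*$, and by~\cite{Nad26} this many also suffice to approximate the maximum. We show that far more are needed to make a nearby point \emph{win}.

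\begin{theorem}\label{thm:argmax-lb}
There is an absolute constant $c>0$ such that for every sufficiently small $\eps>0$, there are $n$ and a compact set $T\subset\R^n$ with the following property. For every $S\subset\R^n$ with $1\le|S|\le\exp(c/\eps^4)$ and every choice of shifts,
\[
\Pr\big[\|\bt^*-\bs^*\|>\eps\,w(T)\big]\ge c.
\]
\end{theorem}

Applying this with $\eps/c$ in place of $\eps$ shows that expected distance $\eps\,w(T)$ requires $2^{\Omega(1/\eps^4)}$ points. The exponent $4$ is the right one.

\begin{theorem}\label{thm:argmax-ub}
For every compact $T\subset\R^n$ and $\eps\in(0,1)$, there are a set $S\subseteq T$ of size $2^{O(1/\eps^4)}$ and shifts such that $\E\|\bt^*-\bs^*\|\le\eps\,w(T)$.
\end{theorem}

The two lower bounds are our main results. Theorem~\ref{thm:argmax-ub} follows from~\cite{Nad26} and a short dimension-free interpolation inequality.

The remainder of the introduction gives two applications, outlines the proofs, and discusses scope and earlier work. Theorem~\ref{thm:regular} is proved in Section~\ref{sec:regular}, and Theorems~\ref{thm:argmax-lb} and~\ref{thm:argmax-ub} in Section~\ref{sec:argmax}.

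\subsection{Applications}

\subsubsection{The Rate in a Finitary It\^o--Nisio Theorem}

It\^o and Nisio~\cite{IN68} showed that the oscillation of a Gaussian process on shrinking neighborhoods of a point has a deterministic limit, simultaneously at all points. Regular partitions give a finitary version of this. Write
\[
\osc_P(x):=\sup_{s,t\in P}(t-s)\cdot x=\sup_{t\in P}t\cdot x+\sup_{t\in P}t\cdot(-x).
\]
Applying~\eqref{eq:regular} to $\bg$ and to $-\bg$ shows that an $\eps$-regular partition satisfies
\begin{equation}\label{eq:osc}
\E\Big[\max_{P\in\mathcal P}\big|\osc_P(\bg)-a_P\big|\Big]\le2\eps\,w(T)
\end{equation}
with the constants $a_P=2\ell_P(0)$. Our proof of Theorem~\ref{thm:regular} uses only this weaker property.

\begin{corollary}\label{cor:ito}
In the worst case over $T$, the least number of parts for which~\eqref{eq:osc} holds with some constants $a_P$ is $2^{2^{\Theta(1/\eps)}}$.
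\end{corollary}

\subsubsection{Discretizing Optimal Transport Maps}

The \emph{Brenier map} of a compactly supported probability measure $\mu$ is the almost everywhere unique gradient of a convex function that pushes $N(0,I_n)$ forward to $\mu$~\cite{Vil03}. The map $\bg\mapsto\bt^*$ is the Brenier map of the law of $\bt^*$. By Kantorovich duality, the Brenier map of a measure with finite support $S$ has the form $\bg\mapsto\bs^*$ for some shifts. Rescaling to $w(T)=1$, Theorem~\ref{thm:argmax-lb} and Sudakov's minoration therefore give the following.

\begin{corollary}
For every sufficiently small $\eps>0$ there is a measure $\mu$ whose support is covered by $2^{O(1/\eps^2)}$ balls of radius $\eps$, with the following property. Every finitely supported measure whose Brenier map is within $\eps$ of that of $\mu$ in $L^1(N(0,I_n))$ has $2^{\Omega(1/\eps^4)}$ atoms.
\end{corollary}

Thus discretizing the map can take superpolynomially more atoms than discretizing its target, however the atoms and their weights are chosen.

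\subsection{Techniques}

\paragraph{Local Suprema.}
We index the process by the leaves of a forest of depth $m=\Theta(1/\eps)$. There are $N_j$ nodes at depth $j$, and each has $N_j$ children. Every node carries an independent Gaussian, scaled so that below the roots the largest among a family of siblings is about $1$. The largest among all $N_j^2$ nodes at depth $j+1$ is then about $\sqrt2$. So wherever we cut the forest, some subtree exceeds its expected supremum by a constant, while $w(T)=O(m)$.

A general partition need not resemble a cut, and we handle this by planting. Fix a leaf $t$ in a part $P\ne\{t\}$. We group the other leaves of $P$ by the depth at which they branch away from $t$, and show that one group $Q$ has almost all of the Gaussian width of $P$. We then raise the Gaussians on the path to $t$, below the point where $Q$ branches off. This pushes the maximum on $P$ above its mean and leaves the minimum on $Q$ unchanged, so the oscillation on $P$ becomes too large. For a random leaf $t$, the planted vector is close to $N(0,I_n)$ in total variation. Hence a standard Gaussian vector often has a part with excess oscillation too.

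\paragraph{Maximizers.}
Let $\theta=\Theta(1/\eps)$. We hold a competition among $M=2^{\Theta(\theta^2)}$ independent blocks. Block $i$ has score $\lambda\by_i+F(\bx_i)$, where $\lambda=\Theta(\theta)$ and $F$ is an $O(1)$-Lipschitz support function in dimension $d=\Theta(\theta^4)$. The Gaussian width is $\Theta(\theta^2)$, and different blocks are at distance $\Theta(\theta)$. The leading scores differ by only about $1$, so the constant-size fluctuations of $F$ affect which block wins. We choose $F$ to be a cubic perturbation of the Euclidean norm, whose fluctuations take $2^{\Omega(d)}$ affine pieces to reproduce.

A sparsifier could conceivably select the right block without approximating any score. We rule this out with a single test function $\Xi$. It has constant correlation with the supremum, and essentially nonpositive correlation with every maximum of few affine functions with bounded slopes. It is also sensitive to noise at rate $1/\theta^2$. As a result, any function with constant correlation with $\Xi$ has a gradient of $L^2$ norm $\Omega(\theta)$. The gradient of the difference of the two suprema is exactly $\bt^*-\bs^*$.

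\subsection{Discussion}

\paragraph{The Order of Quantifiers.}
In~\eqref{eq:regular} the maximum over parts is inside the expectation. With the maximum outside, any partition into sets of diameter at most $\eps\,w(T)$ would do, and $2^{O(1/\eps^2)}$ parts would suffice. We do not determine the cost of the intermediate guarantee that each \emph{fixed} union of parts be approximated in expectation.

\paragraph{The Scope of Theorem~\ref{thm:argmax-lb}.}
By conditioning, the theorem also applies when $S$ and the shifts are random and independent of $\bg$. This covers the centered sparsifiers of~\cite{DNOS24}, whose auxiliary coordinates act as random shifts. The theorem does not cover arbitrary estimators of $\bt^*$ computed from a few values of the process. The constant $c$ is very small, and we have not optimized it.

\subsection{Related Work}

\paragraph{Lower Bounds for Sparsification.}
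The closest earlier lower bounds concern~\eqref{eq:value}. They are $2^{\widetilde\Omega(1/\sqrt\eps)}$ in~\cite{DNOS24} and, for $S\subseteq T$, the optimal $2^{\Omega(1/\eps^2)}$ in~\cite[Theorem~2]{Nad26}. Example~6 of~\cite{Nad26} shows that the shifts of~\cite{DNOS24} can fail on a particular single-scale clustering, whereas Theorem~\ref{thm:regular} applies to all partitions and all affine functions. For maximizers, we know of no earlier lower bound beyond the packing bound $2^{\Omega(1/\eps^2)}$ given by an orthonormal set.

\paragraph{Stability of Maximizers.}
Ota~\cite{Ota26} proves that the set of $\delta$-near-maximizers has expected squared diameter $O(\delta\,w(T))$. This controls the maximizer under uniformly small perturbations of the sample path. Lemma~\ref{lem:interp} has the same square-root form, but assumes only that the two suprema are close in $L^2$. It is a dimension-free Gaussian relative of the interpolation inequality for differences of convex functions of Delalande and M\'erigot~\cite{DM23}. The noise sensitivity of Gaussian maximizers is a theme of~\cite{Cha14}. Wang and Wang~\cite{WW26} use hypercontractivity to show that stability constants for Brenier maps from a Gaussian must grow with the dimension.

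\paragraph{Sources of the Tools.}
Our forest is an instance of Derrida's generalized random energy model~\cite{Der85}, with the doubly exponential branching familiar from generic chaining~\cite{Tal21}. Detection of a planted path in a tree was studied in~\cite{ACHZ08}, and Lemma~\ref{lem:plant} is a standard truncated second moment argument. The random cubic comes from the Kahane--Salem--Zygmund argument~\cite{Kah85}. Correlation with $\|x\|^2-d$ was used to prove facet lower bounds in~\cite{DNS24}.

\section{Preliminaries}

Random variables are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $z_+:=\max\{z,0\}$. We write $\varphi$ for the standard Gaussian density in the relevant dimension, and $\|u\|_{L^2}^2:=\E[u(\bg)^2]$. All index sets are nonempty.

\subsection{Gaussian Random Variables}

\begin{proposition}[{\cite[Theorems~3.20 and~5.5]{BLM13}}]\label{prop:lip}
If $u$ is $L$-Lipschitz, then $\Var[u(\bg)]\le L^2$ and $\E[e^{z(u(\bg)-\E u(\bg))}]\le e^{z^2L^2/2}$ for all $z\in\R$. In particular, the expected maximum of $M$ such centered variables is at most $L\sqrt{2\ln M}$.
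\end{proposition}

\begin{proposition}\label{prop:tail}
Let $\theta\ge2$, $\by\sim N(0,1)$, $p:=\Pr[\by>\theta]$, and $\lambda:=\varphi(\theta)/p$. Then $p\le e^{-\theta^2/2}$ and $\theta\le\lambda\le2\theta$. Moreover, for every $a\in\R$,
\[
\E\big[(\lambda(\by-\theta)+a)_+^2\big]\le2pe^a.
\]
\end{proposition}

\begin{proof}
The first two claims follow from $(\theta^{-1}-\theta^{-3})\varphi(\theta)\le p\le\theta^{-1}\varphi(\theta)$~\cite[Proposition~2.1.2]{Ver18}. The function $r\mapsto\ln\Pr[\by>r]$ is concave and has slope $-\lambda$ at $\theta$. Hence $\Pr[\lambda(\by-\theta)>z]\le pe^{-z}$ for every real $z$, and the expectation is at most $\int_0^\infty2z\,pe^{a-z}\,dz=2pe^a$.
\end{proof}

We use the following facts from Hermite analysis~\cite[Chapters~9 and~11]{OD14}. Let $u^{=k}$ be the degree-$k$ Hermite component of $u\in L^2$. If $\bg,\bg'$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, then
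\[
\Stab_\rho[u]:=\E[u(\bg)u(\bg')]=\sum_{k\ge0}\rho^k\|u^{=k}\|_{L^2}^2.
\]
For Lipschitz $u$ we have $\E\|\nabla u(\bg)\|^2=\sum_kk\|u^{=k}\|_{L^2}^2$. By hypercontractivity, a set $E$ of Gaussian measure $p$ satisfies
\begin{equation}\label{eq:sse}
\Stab_\rho[\mathbf 1_E]\le p^{2/(1+\rho)}.
\end{equation}

\subsection{Suprema, Maximizers, and Known Sparsifiers}

Write $f_T(x):=\sup_{t\in T}t\cdot x$. Note that $w(T)\ge0$ and $\E[\osc_T(\bg)]=2w(T)$. For compact $T$, the function $f_T$ is convex and Lipschitz, hence differentiable almost everywhere. At each point of differentiability the maximizer is unique and equals the gradient. The same holds for $h(x):=\max_{s\in S}\{s\cdot x+c_s\}$. So almost surely
\[
\bt^*=\nabla f_T(\bg)\qquad\text{and}\qquad\bs^*=\nabla h(\bg).
\]

The next two results are needed only for the matching upper bounds.

\begin{theorem}[{\cite[Theorem~1]{Nad26}}]\label{thm:nad}
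For bounded $T$ and $\delta>0$, there are $S\subseteq T$ with $|S|\le\exp(O(1/\delta^2))$ and shifts such that $\|f_T-h\|_{L^2}\le\delta\,w(T)$.
\end{theorem}

\begin{theorem}[{\cite[proof of Theorem~1]{DNOS24}}]\label{thm:dnos}
For bounded $T$ and $\eps\in(0,1)$, there is an $\eps$-regular partition of $T$ with $2^{2^{O(1/\eps)}}$ parts.
\end{theorem}

Since Theorem~\ref{thm:dnos} is not stated separately in~\cite{DNOS24}, we recall their argument. The majorizing measures theorem~\cite[Theorem~2.10.1]{Tal21} gives nested partitions $\mathcal A_j$ with $|\mathcal A_j|\le2^{2^j}$ and $\sum_j2^{j/2}\diam(\mathcal A_j(t))=O(w(T))$ for all $t$. Here $\mathcal A_j(t)$ is the part containing $t$. Assign $t$ to $\mathcal A_j(t)$ for the first $j\ge1$ whose summand is at most $\delta$; this $j$ is at most $1+O(w(T)/\delta)$. Take $\ell_P(x)=s_P\cdot x+w(P)$ for any $s_P\in P$. By Proposition~\ref{prop:lip}, for $r\ge2$ the maximum in~\eqref{eq:regular} exceeds $r\delta$ with probability at most $2\sum_{j\ge1}2^{2^j}e^{-r^22^{j}/2}=O(e^{-r^2/2})$. Its expectation is therefore $O(\delta)$, and one takes $\delta$ to be a small multiple of $\eps\,w(T)$.

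\section{Sparsifying Local Suprema}\label{sec:regular}

This section proves the following statement about oscillations.

\begin{theorem}\label{thm:forest}
There are absolute constants $c_0,C_0>0$ and an integer $N_0\ge2$ such that the following holds. For every $m\ge1$ there is a set $T$ with $|T|=N_0^{2^m}$ and $w(T)\le C_0m$ such that
\begin{equation}\label{eq:forest}
\E\Big[\max_{P\in\mathcal P}\big|\osc_P(\bg)-2w(P)\big|\Big]\ge c_0
\end{equation}
for every partition $\mathcal P$ of $T$ in which at least half of the points lie in parts of size at least two.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:regular} and Corollary~\ref{cor:ito}]
Take $m=\lfloor c_0/(5C_0\eps)\rfloor$, and suppose that $\mathcal P$ satisfies~\eqref{eq:osc}, as every $\eps$-regular partition does. By Jensen's inequality, $|2w(P)-a_P|\le2\eps\,w(T)$ for each $P$. So the left side of~\eqref{eq:forest} is at most $4\eps C_0m<c_0$, and more than half of the points are singletons. The upper bound in Corollary~\ref{cor:ito} follows from Theorem~\ref{thm:dnos}.
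\end{proof}

\subsection{The Construction}

For $j\ge0$, let $N_j:=N_0^{2^j}$ and $k_j:=\frac12\ln N_j$, so that $k_{j+1}=2k_j$. Fix the integer $N_0$ large enough that
\begin{equation}\label{eq:N0}
\sum_{j\ge0}k_j^{-1/4}\le0.01
\qquad\text{and}\qquad
\eta:=\sum_{j\ge0}e^{-\sqrt{k_j}/32}\le10^{-5}.
\end{equation}
Consider a forest with $N_0$ roots at depth $0$, in which every node at depth $j<m$ has $N_j$ children. It has $N_j$ nodes at depth $j$. Let $\R^n$ have one standard basis vector $e_z$ for each node $z$. For a leaf $t$, write $t(0),\dots,t(m)$ for the path from its root to $t$. We identify $t$ with the vector
\[
\sum_{j=0}^m\sigma_je_{t(j)},
\qquad\text{where }\sigma_0:=m\text{ and }\sigma_j:=\frac1{\sqrt{2k_j}}\text{ for }j\ge1.
\]
Let $T$ be the set of all leaves.

Two leaves in the same tree \emph{split at depth $j$} if their deepest common ancestor has depth $j$. In particular, a leaf splits from itself at depth $m$. If $s$ and $t$ split at depth $j$, then
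\begin{equation}\label{eq:dist}
\|s-t\|^2=\sum_{i=j+1}^m\frac1{k_i}\le\frac1{k_j}.
\end{equation}

\begin{lemma}\label{lem:width}
If all leaves in a set $Q$ lie below one node at depth $j$, then $w(Q)\le m-j$. Moreover, $w(T)\le C_0m$ for $C_0:=2\sqrt{k_0}+2$.
\end{lemma}

\begin{proof}
Let $\bY_j$ be the maximum of $\sum_{i>j}\sigma_i\bg_{t(i)}$ over the leaves $t$ below a fixed node at depth $j$. We claim that
\begin{equation}\label{eq:mgf}
\E[e^{z\bY_j}]\le e^{z(m-j)}\qquad\text{for }0<z\le2k_{j+1}.
\end{equation}
This is trivial for $j=m$, and we induct downward. By Jensen's inequality it suffices to treat $z=2k_{j+1}$. For this $z$, the node has $e^{z/2}$ children and $\sigma_{j+1}^2=1/z$. Bounding the maximum over the children by a sum gives
\[
\E[e^{z\bY_j}]\le e^{z/2}\cdot e^{z^2\sigma_{j+1}^2/2}\cdot\E[e^{z\bY_{j+1}}]\le e^z\cdot e^{z(m-j-1)},
\]
which proves~\eqref{eq:mgf}. The nodes shared by all of $Q$ contribute mean zero, so $w(Q)\le\E[\bY_j]\le m-j$.

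For the whole forest, we bound the roots by Proposition~\ref{prop:lip} and the remaining levels by~\eqref{eq:mgf} with $z=2k_1$:
\[
w(T)\le m\sqrt{2\ln N_0}+\frac1z\ln\big(N_0e^{zm}\big)=2m\sqrt{k_0}+m+\frac12.\qedhere
\]
\end{proof}

\subsection{Planting a Path}

For $v\in\R^n$, let $v^{\le l}$ be its projection onto the coordinates of depth at most $l$. The next lemma says that a signal planted along a random path cannot be detected if, at every depth, its energy is slightly below the entropy of the path.

\begin{lemma}\label{lem:plant}
For each leaf $t$, let $v_t$ be a vector supported on $\{t(0),\dots,t(m)\}$ such that
\begin{equation}\label{eq:budget}
\tfrac12\|v_t^{\le l}\|^2\le2k_l-k_l^{3/4}\qquad\text{for }0\le l\le m.
\end{equation}
Let $\bt$ be a uniformly random leaf, independent of $\bg$. Then for every measurable set $E$,
\[
\big|\Pr[\bg+v_{\bt}\in E]-\Pr[\bg\in E]\big|\le0.01.
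\]
\end{lemma}

\begin{proof}
Let $L_{t,l}(x):=\exp\big(v_t^{\le l}\cdot x-\frac12\|v_t^{\le l}\|^2\big)$ and $L_t:=L_{t,m}$. The density of $\bg+v_{\bt}$ with respect to $N(0,I_n)$ is $L:=|T|^{-1}\sum_tL_t$. Define
\[
G_t:=\big\{x:L_{t,l}(x)\le N_l\,e^{-k_l^{3/4}/2}\text{ for all }0\le l\le m\big\},
\qquad
\widetilde L:=\frac1{|T|}\sum_{t\in T}L_t\mathbf 1_{G_t}.
\]
All expectations of these functions are taken under $N(0,I_n)$.

By~\eqref{eq:budget}, the random variable $\ln L_{t,l}(\bg+v_t)$ is Gaussian with mean at most $\ln N_l-k_l^{3/4}$ and variance at most $4k_l$. It therefore exceeds $\ln N_l-k_l^{3/4}/2$ with probability at most $e^{-\sqrt{k_l}/32}$. Hence $\E[L_t(1-\mathbf 1_{G_t})]=\Pr[\bg+v_t\notin G_t]\le\eta$, and so
\[
\E|L-\widetilde L|\le\eta\qquad\text{and}\qquad\E[\widetilde L]\ge1-\eta.
\]

We next bound the second moment. If $s$ and $t$ lie in different trees, then $\E[L_sL_t]=1$. If they split at depth $l$, then $L_t/L_{t,l}$ and $L_s$ have mean one and depend on disjoint sets of coordinates. Thus
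\[
\E[L_t\mathbf 1_{G_t}L_s]\le N_l\,e^{-k_l^{3/4}/2}\,\E\Big[\frac{L_t}{L_{t,l}}\,L_s\Big]=N_l\,e^{-k_l^{3/4}/2}.
\]
At most a $1/N_l$ fraction of the ordered pairs split at depth $l$, so
\[
\E[\widetilde L^2]\le1+\sum_le^{-k_l^{3/4}/2}\le1+\eta.
\]
It follows that $\E[(\widetilde L-1)^2]\le3\eta$, and hence $\E|L-1|\le\eta+\sqrt{3\eta}\le0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forest}}

\paragraph{Step 0: Parts That Meet Two Trees.}
Suppose that some part $P$ contains leaves $s,t$ from different trees. Then $\|s-t\|\ge m$ and $\osc_P(\bg)\ge|(s-t)\cdot\bg|$, while $2w(P)\le2C_0m$. So the left side of~\eqref{eq:forest} is at least $m\,c'\ge c'$, where
\[
c':=\E\big[(|\by|-2C_0)_+\big]>0\qquad\text{for }\by\sim N(0,1).
\]
From now on we assume that each part lies in a single tree. Let $U$ be the set of leaves in parts of size at least two, so $|U|\ge|T|/2$.

\paragraph{Step 1: One Branching Depth Carries the Width.}
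Fix $t\in U$ and let $P$ be its part. For $0\le i<m$, let $P_i$ be the set of leaves of $P$ that split from $t$ at depth $i$. At least one $P_i$ is nonempty. Among the nonempty ones, let $Q=P_j$ have the largest Gaussian width. By Lemma~\ref{lem:width}, $w(Q)\le m-j$.

For each nonempty $P_i$, the random variable $\bZ_i:=\max_{s\in P_i}(s-t)\cdot\bg$ has mean $w(P_i)$. Its variance is at most $1/k_i$, by~\eqref{eq:dist} and Proposition~\ref{prop:lip}. Since $w(Q)\ge0$, we obtain
\begin{equation}\label{eq:Q}
w(P)=\E\Big[\max\big\{0,\max_i\bZ_i\big\}\Big]\le w(Q)+\sum_i\E\big|\bZ_i-w(P_i)\big|\le w(Q)+0.01.
\end{equation}

\paragraph{Step 2: Choosing the Signal.}
Define
\[
v_t:=\sum_{i=j+1}^m\frac{\alpha_i}{\sigma_i}\,e_{t(i)},
\qquad\text{where }\alpha_{j+1}:=\frac43\text{ and }\alpha_i:=1-k_i^{-1/4}\text{ for }i\ge j+2.
\]
We check~\eqref{eq:budget}. Let $D_l:=\frac12\|v_t^{\le l}\|^2=\sum_{i=j+1}^l\alpha_i^2k_i$. For $l\le j$ we have $D_l=0$. For $l=j+1$ we have $D_l=\frac{16}9k_l$. Both values satisfy~\eqref{eq:budget}, since $k_l^{3/4}\le0.01k_l$ by~\eqref{eq:N0}. For $l\ge j+2$, induction gives
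\[
D_l\le D_{l-1}+\alpha_lk_l\le2k_{l-1}+k_l-k_l^{3/4}=2k_l-k_l^{3/4}.
\]

\paragraph{Step 3: The Signal Creates Excess Oscillation.}
No leaf of $Q$ lies below $t(j+1)$, so $s\cdot v_t=0$ for all $s\in Q$. On the other hand,
\[
t\cdot v_t=\sum_{i=j+1}^m\alpha_i\ge m-j+\frac13-0.01\ge w(Q)+\frac13-0.01.
\]
The random variable $\bZ:=\max_{s\in Q}(t-s)\cdot\bg$ has mean $w(Q)$ and variance at most $1/k_j\le10^{-8}$. By Chebyshev's inequality, $\bZ\ge w(Q)-0.1$ with probability at least $0.99$. On this event,~\eqref{eq:Q} gives
\[
\osc_P(\bg+v_t)\ge t\cdot v_t+\bZ\ge2w(Q)+\frac13-0.11\ge2w(P)+\frac15.
\]

\paragraph{Step 4: Removing the Signal.}
Let $E$ be the set of $x\in\R^n$ such that $\osc_P(x)\ge2w(P)+1/5$ for some $P\in\mathcal P$. This set does not depend on $t$. Step~3 shows that $\Pr[\bg+v_t\in E]\ge0.99$ for every $t\in U$. Set $v_t:=0$ for $t\notin U$. By Lemma~\ref{lem:plant},
\[
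\Pr[\bg\in E]\ge\frac{0.99}2-0.01>0.45.
\]
So the left side of~\eqref{eq:forest} is at least $0.09$. The theorem follows with $c_0:=\min\{c',0.09\}$.\qed

\section{Sparsifying Maximizers}\label{sec:argmax}

\subsection{From Suprema to Maximizers}

Theorem~\ref{thm:argmax-ub} follows from Theorem~\ref{thm:nad} with $\delta=\eps^2/(2\pi)$ and the following inequality.

\begin{lemma}\label{lem:interp}
Let $T$ be compact, let $S\subseteq T$ be finite, and let $h(x)=\max_{s\in S}\{s\cdot x+c_s\}$. Then
\[
\big(\E\|\bt^*-\bs^*\|\big)^2\le2\pi\,w(T)\,\|f_T-h\|_{L^2}.
\]
\end{lemma}

\begin{proof}
All functions below are evaluated at $\bg$. If $f$ is convex and Lipschitz, and $\chi\ge0$ is bounded and Lipschitz, then
\begin{equation}\label{eq:ibp}
\E[\nabla\chi\cdot\nabla f]\le\E[\chi\;\bg\cdot\nabla f].
\end{equation}
Indeed, for a mollification of $f$, integration by parts shows that the right side minus the left side is $\E[\chi\,\Delta f]\ge0$. The general case follows by dominated convergence.

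Let $u:=f_T-h$ and $r:=\|u\|_{L^2}$. We may assume that $r>0$. Put $\psi:=\arctan(u/r)$. We have $\bg\cdot\nabla f_T=f_T$, and $\bg\cdot\nabla h\le f_T$ because $S\subseteq T$. Apply~\eqref{eq:ibp} to $f_T$ with $\chi=\frac\pi2+\psi$, and to $h$ with $\chi=\frac\pi2-\psi$. Adding the results gives
\[
\E\Big[\frac r{r^2+u^2}\,\|\nabla u\|^2\Big]=\E[\nabla\psi\cdot\nabla u]\le\E\big[(\tfrac\pi2+\psi)f_T+(\tfrac\pi2-\psi)f_T\big]=\pi\,w(T).
\]
By Cauchy--Schwarz, $(\E\|\nabla u\|)^2\le\pi\,w(T)\cdot\E[(r^2+u^2)/r]=2\pi\,w(T)\,r$.
\end{proof}

The rest of the section proves Theorem~\ref{thm:argmax-lb}.

\subsection{A Single Block}

We first construct a support function, together with a polynomial that separates it from maxima of few affine functions. Fix $\beta:=10^{-5}$.

\begin{proposition}\label{prop:block}
Let $d\ge6$ be a multiple of $3$, and let $\bx\sim N(0,I_d)$. There are a compact set $K\subset\R^d$ of vectors of norm at most $2$ and a polynomial $R$ such that the following hold for $F:=f_K$.
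\begin{enumerate}
\item[(i)] $\E[R(\bx)]=0$, $\E[R(\bx)^2]\le1$, and $\E[F(\bx)R(\bx)]\ge4\beta$.
\item[(ii)] If $h$ is a maximum of at most $N$ affine functions whose slopes have norm at most $L$, then
\[
\E[h(\bx)R(\bx)]\le\beta^{-1}LN^2e^{-\beta^2d/2}.
\]
\end{enumerate}
\end{proposition}

The construction uses a cubic form that has large variance but is bounded on the unit sphere.

\begin{lemma}\label{lem:cubic}
For $d=3k$, there is a symmetric trilinear form $A$ on $\R^d$ such that $|A(u,v,z)|\le\|u\|\|v\|\|z\|$ for all $u,v,z$, and $A(e_i,e_i,\cdot)=0$ for all $i$. Moreover, $q(x):=A(x,x,x)$ satisfies $\E[q(\bx)^2]=d^2/900$.
\end{lemma}

\begin{proof}
For $a,b,c\in\R^k$, let $B(a,b,c):=\sum_{i,j,l}\xi_{ijl}a_ib_jc_l$ with independent uniform signs $\xi_{ijl}$. For fixed unit vectors, Hoeffding's inequality gives $|B(a,b,c)|\le5\sqrt k$ except with probability $2e^{-12.5k}$. The unit sphere has a $\frac16$-net of size at most $13^k$, and $2\cdot13^{3k}e^{-12.5k}<1$. So some choice of signs satisfies this bound on all triples from the net. Its norm $\|B\|$, the supremum over unit vectors, then satisfies $\|B\|\le5\sqrt k+\frac36\|B\|$. Hence $\|B\|\le10\sqrt k$.

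Split vectors in $\R^d$ into three groups of $k$ coordinates. Let $A$ be the symmetrization of the form $(u,v,z)\mapsto B(u^{(1)},v^{(2)},z^{(3)})/(10\sqrt k)$. Then $A$ has norm at most $1$, and it vanishes when two arguments are supported on the same group. Finally, $q$ is a sum of $k^3$ distinct multilinear monomials with coefficients $\pm1/(10\sqrt k)$, so $\E[q(\bx)^2]=k^2/100$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Define $F(0):=0$ and
\[
F(x):=\|x\|+\frac{q(x)}{8\|x\|^2}\quad(x\ne0),
\qquad\qquad
R(x):=\frac{q(x)}d-\beta\,\frac{\|x\|^2-d}{\sqrt d}.
\]

\emph{$F$ is a support function.} The function $F$ is continuous and positively homogeneous of degree one, so its Hessian at $x\ne0$ annihilates $x$. For orthogonal unit vectors $x$ and $u$,
\[
\frac{d^2}{dz^2}F(x+zu)\Big|_{z=0}=1+\frac{6A(x,u,u)-2A(x,x,x)}8\ge0.
\]
Hence the Hessian is positive semidefinite away from the origin. So $F$ is convex on every line that misses the origin, and by continuity on every line. It follows that $F=f_K$ for a compact convex set $K$. Since $F(x)\le2\|x\|$, every vector in $K$ has norm at most $2$.

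\emph{Proof of (i).} Since $q$ is odd, $\E[R(\bx)]=0$ and $\E[R(\bx)^2]=1/900+2\beta^2\le1$. The norm and the direction of $\bx$ are independent, and $\E\|\bx\|^{r+2}=(d+r)\E\|\bx\|^r$ for $r\ge0$. Discarding odd terms, we get
\[
\E[F(\bx)q(\bx)]=\frac18\E\Big[\frac{q(\bx)^2}{\|\bx\|^2}\Big]=\frac{d^2}{7200(d+4)}\ge5\beta d
\]
and $\E[F(\bx)(\|\bx\|^2-d)]=\E\|\bx\|\le\sqrt d$. Thus $\E[F(\bx)R(\bx)]\ge5\beta-\beta=4\beta$.

\emph{Proof of (ii).} Define a symmetric matrix field and a vector field by
\[
H(x):=\frac1dA(x,\cdot,\cdot)-\frac\beta{\sqrt d}\,I_d,
\qquad
V(x):=H(x)x.
\]
Since $A(e_i,e_i,\cdot)=0$, each row of $H$ has zero divergence and $\operatorname{tr}H=-\beta\sqrt d$. Therefore
\begin{equation}\label{eq:div}
R=x\cdot V-\dv V,
\qquad\text{and}\qquad
(s\cdot V)\,\varphi=-\dv(\varphi\,Hs)\quad\text{for every }s\in\R^d.
\end{equation}

Discard repeated pieces of $h$, and pieces that attain the maximum only on a set with empty interior. This does not change $h$, and the remaining pieces have distinct slopes. Let $C_s$ be the polyhedron on which the piece with slope $s$ attains the maximum. Up to sets of $(d-1)$-dimensional measure zero, the boundary of $C_s$ is the disjoint union of the walls $C_s\cap C_{s'}$. On such a wall the outer unit normal of $C_s$ is $\nu=(s'-s)/\|s'-s\|$.

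We apply Gaussian integration by parts, and then the divergence theorem on each $C_s$. There are no terms at infinity because $\varphi$ decays rapidly. Each wall appears twice, with opposite normals, so~\eqref{eq:div} yields
\begin{equation}\label{eq:walls}
\E[h(\bx)R(\bx)]=\sum_s\int_{C_s}(s\cdot V)\,\varphi
=\sum_{\{s,s'\}}\|s-s'\|\int_{C_s\cap C_{s'}}\big(\nu^\top H(x)\nu\big)\,\varphi(x).
\end{equation}
The last integrals are with respect to $(d-1)$-dimensional measure.

Fix a wall. Let $a:=A(\cdot,\nu,\nu)\in\R^d$ and $b:=\beta\sqrt d$. Then $\|a\|\le1$ and $\nu^\top H(x)\nu=(a\cdot x-b)/d$. Using $z\le e^{bz}/b$ and completing the square,
\[
(a\cdot x-b)\,\varphi(x)\le\frac1b\,e^{b\,a\cdot x-b^2}\varphi(x)\le\frac1b\,e^{-b^2/2}\,\varphi(x-ba).
\]
A translate of $\varphi$ has integral at most $1$ over any hyperplane. So each wall integral in~\eqref{eq:walls} is at most $e^{-b^2/2}/(db)\le\beta^{-1}e^{-\beta^2d/2}$. There are at most $N^2/2$ walls, and $\|s-s'\|\le2L$ for each, which proves (ii).
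\end{proof}

\subsection{A Competition Among Blocks}

Let $\theta$ be larger than a suitable absolute constant, and let $p$ and $\lambda$ be as in Proposition~\ref{prop:tail}. Set
\[
\alpha:=\frac{\beta^2}{2e^4},\qquad M:=\lfloor\alpha/p\rfloor,\qquad d:=3\lceil\theta^4\rceil.
\]
Then $M\ge2$, $\alpha/2\le Mp\le\alpha$, and $\ln M=O(\theta^2)$. Take $K$, $F$, and $R$ from Proposition~\ref{prop:block}.

We work in $\R^n=(\R\times\R^d)^M$ and write $\bg=(\by_i,\bx_i)_{i\le M}$. Let $T$ consist of all vectors that equal $(\lambda,z)$ on one block, for some $z\in K$, and vanish on the other blocks. Then $T$ is compact, its elements have norm at most $\lambda+2\le3\theta$, and
\[
f_T(\bg)=\max_{i\le M}\{\lambda\by_i+F(\bx_i)\}.
\]
Since $F$ is $2$-Lipschitz, Proposition~\ref{prop:lip} gives
\begin{equation}\label{eq:wT}
w(T)\le(\lambda+2)\sqrt{2\ln M}+2\sqrt d\le C_1\theta^2
\end{equation}
for an absolute constant $C_1$. Our test function applies $R$ only to the blocks in which $\by_i$ is large:
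\[
\Xi(\bg):=\sum_{i=1}^M\mathbf 1\{\by_i>\theta\}\,R(\bx_i).
\]
The next three lemmas establish its properties.

\begin{lemma}\label{lem:true}
$\E[f_T(\bg)\,\Xi(\bg)]\ge\frac32\alpha\beta$.
\end{lemma}

\begin{proof}
By symmetry, the expectation equals $Mp\cdot\E[f_T(\bg)R(\bx_1)\mid\by_1>\theta]$. Write
\[
f_T(\bg)=\lambda\by_1+F(\bx_1)+\bZ.
\]
On the event $\by_1>\theta$ we have
\[
0\le\bZ\le\max_{i\ge2}\big(\lambda(\by_i-\theta)+F(\bx_i)-F(\bx_1)\big)_+,
\]
and the right side does not depend on $\by_1$. By Propositions~\ref{prop:tail} and~\ref{prop:lip},
\[
\E[\bZ^2\mid\by_1>\theta]\le2Mp\,\E\big[e^{F(\bx_2)-F(\bx_1)}\big]\le2\alpha e^4=\beta^2.
\]
We now take the conditional expectation of each of the three terms of $f_T(\bg)$ against $R(\bx_1)$. The term $\lambda\by_1$ contributes $0$, by independence. The term $F(\bx_1)$ contributes at least $4\beta$. The term $\bZ$ contributes at least $-\beta$, by Cauchy--Schwarz. The total is at least $Mp\cdot3\beta\ge\frac32\alpha\beta$.
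\end{proof}

\begin{lemma}\label{lem:sparse}
Let $h:\R^n\to\R$ be a maximum of at most $e^{\beta^2d/8}$ affine functions whose slopes have norm at most $4\theta$. Then $\E[h(\bg)\,\Xi(\bg)]\le\frac12\alpha\beta$.
\end{lemma}

\begin{proof}
Fix $i$ and condition on every coordinate outside $\bx_i$, including $\by_i$. As a function of $\bx_i$, the function $h$ is still a maximum of at most $e^{\beta^2d/8}$ affine functions with slopes of norm at most $4\theta$. By Proposition~\ref{prop:block}(ii), the conditional expectation of $h(\bg)R(\bx_i)$ is at most $4\theta\beta^{-1}e^{-\beta^2d/4}$. This is at most $\beta/2$ for large $\theta$. Multiplying by $\mathbf 1\{\by_i>\theta\}$, averaging, and summing over $i$ gives the bound $Mp\cdot\beta/2\le\frac12\alpha\beta$.
\end{proof}

\begin{lemma}\label{lem:gradient}
Every Lipschitz function $u:\R^n\to\R$ satisfies
\[
\E[u(\bg)\,\Xi(\bg)]\le\frac3\theta\,\big(\E\|\nabla u(\bg)\|^2\big)^{1/2}.
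\]
\end{lemma}

\begin{proof}
The summands of $\Xi$ have mean zero and depend on disjoint blocks, so their noise stabilities add. Within a block, the noise stability of the product factors. Using~\eqref{eq:sse} and $0\le\Stab_\rho[R]\le1$, we get
\[
\Stab_\rho[\Xi]\le Mp^{2/(1+\rho)}\le p^{(1-\rho)/(1+\rho)}\le e^{-\theta^2(1-\rho)/4}\qquad\text{for }0\le\rho\le1.
\]
Therefore
\[
\sum_{k\ge1}\frac{\|\Xi^{=k}\|_{L^2}^2}k\le2\sum_{k\ge1}\frac{\|\Xi^{=k}\|_{L^2}^2}{k+1}=2\int_0^1\Stab_\rho[\Xi]\,d\rho\le\frac8{\theta^2}.
\]
Since $\Xi^{=0}=0$, Cauchy--Schwarz bounds $\E[u(\bg)\,\Xi(\bg)]$ by $\frac{\sqrt8}\theta\big(\sum_kk\|u^{=k}\|_{L^2}^2\big)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:argmax-lb}}

Let $\tau:=\alpha\beta/6$ and $\theta:=\tau/(C_1\eps)$, and let $T$ be the set constructed above. By~\eqref{eq:wT}, we have $\eps\,w(T)\le\tau\theta$. Let $S\subset\R^n$ satisfy $1\le|S|\le e^{\beta^2d/8}$, and fix any shifts. We show that
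\begin{equation}\label{eq:goal}
\Pr\big[\|\bt^*-\bs^*\|>\tau\theta\big]\ge\frac{3\tau^2}{49}.
\end{equation}
Since $d=\Omega(1/\eps^4)$, this proves the theorem.

\paragraph{Step 1: Short Vectors.}
Suppose first that every $s\in S$ has norm at most $4\theta$. Let $h(x):=\max_{s\in S}\{s\cdot x+c_s\}$ and $u:=f_T-h$. Lemmas~\ref{lem:true} and~\ref{lem:sparse} give $\E[u(\bg)\,\Xi(\bg)]\ge\alpha\beta=6\tau$. Since $\nabla u(\bg)=\bt^*-\bs^*$, Lemma~\ref{lem:gradient} gives
\[
\E\|\bt^*-\bs^*\|^2\ge4\tau^2\theta^2.
\]
On the other hand, $\|\bt^*-\bs^*\|\le7\theta$ always, so
\[
\E\|\bt^*-\bs^*\|^2\le\tau^2\theta^2+49\theta^2\cdot\Pr\big[\|\bt^*-\bs^*\|>\tau\theta\big].
\]
Comparing the two bounds proves~\eqref{eq:goal} in this case.

\paragraph{Step 2: Arbitrary Vectors.}
For general $S$, let $S':=\{s\in S:\|s\|\le4\theta\}$, with the same shifts. Whenever $\|\bt^*-\bs^*\|\le\tau\theta$, we have $\|\bs^*\|\le4\theta$. In that case $\bs^*$ belongs to $S'$ and is also the maximizer over $S'$. So if $S'$ is empty, the probability in~\eqref{eq:goal} is $1$. Otherwise it is at least the corresponding probability for $S'$, to which Step~1 applies.\qed

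\end{document}
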